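# The Cost of Closing Relational Templates Without Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gawlitza and Seidl compute precise template invariants by adding a linear programming operator to systems of rational equations, i.e., to recursive equations with addition, positive scaling, minimum and maximum. We ask for which domains plain equations can replace this operator in *closure*, the tightening of all bounds of a template. We answer the question for every domain generated by a fixed finite set of rational coefficient tuples that is closed under negation. Systems are required to be exact on all finite satisfiable bounds. If constraints have at most two variables, then the smallest system for $n$ program variables has size between $n^{\rho-o(1)}$ and $O(n^{\rho+4})$, where $\rho$ is the rank of the multiplicative group generated by the absolute coefficient ratios. If some constraint has three or more variables, then size $2^{\Omega(n)}$ is necessary. Exactness is essential: for $L$-bit integer bounds and results rounded to $L$ binary places, size polynomial in $n$ and $L$ suffices for all these domains.

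## 1 Introduction

A relational analysis infers bounds for linear combinations of program variables. Such bounds interact: from $x-y\le 1$ and $y-z\le 2$ we learn $x-z\le 3$. Making every bound as tight as the others permit is called *closure*. For zones and octagons, closure is essentially the Floyd–Warshall algorithm [14, 15], which is a fixed list of monotone equations. For the general template constraint matrix domain [17], one solves a linear program for each row.

Gawlitza and Seidl [5] compute least solutions of *systems of rational equations* by strategy iteration. They observe that such systems suffice for interval analysis. For templates they add a linear programming (LP) operator. By duality this operator is a minimum of finitely many linear expressions, but they reject the explicit expansion as too large. This leaves open whether the operator adds anything. Rational equations offer auxiliary variables, maxima and least fixpoints, and these might express it far more concisely. Which domains, then, have a closure that can be written in few plain equations?

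We settle this for all domains whose rows arise from a fixed finite set of rational coefficient tuples, closed under negation, by inserting variables in all possible ways. The equations must be exact for all finite satisfiable bounds. Polynomial size is possible if and only if each tuple has at most two entries. The degree of the polynomial is then determined, up to an additive 4, by the rank $\rho$ of the multiplicative group generated by the absolute coefficient ratios. Octagons have $\rho=0$. Powers of two, as in logahedra [9], give $\rho=1$. Each further prime among the coefficients raises $\rho$ by one. If integer coefficients up to $n$ are admitted, two variables per inequality already force size $2^{\Omega(n^{1/4})}$.

Our main tool is a normal form. Near a generic one-point polyhedron, each finite variable of a correct system behaves like a bound on one fixed linear form. The system thus hides an enlarged template, with one propagation rule per addition. We bound the number of these rules from below. The bounds therefore also hold for local constraint propagation over any fixed set of auxiliary rows, even when it is run to its limit.

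Closure by combining inequalities along paths goes back to Shostak [19] and underlies the two-variable domain of Simon, King and Howe [20]. Linear programs with two variables per inequality have strongly polynomial algorithms [13]. Those algorithms branch on their input, so our bounds do not apply to them. Monniaux and Seidl [16] avoid LP solvers inside strategy iteration, which is a different matter from removing the operator from the equations.

The closest lower bounds we know concern circuits. Jerrum and Snir [11] show that $(\min,+)$ circuits for the assignment problem have exponential size, and Hertrich and Stargalla [7] extend this to circuits with positive scaling. Section 5 counts matchings in their spirit. Neither model has recursion or both minimum and maximum, and having both can save an exponential factor [12]. Boolean lower bounds such as [2] apply to monotone circuits with both operations. Section 6 shows, however, that recursive systems can be small at bounded precision, so our proofs must use exactness.

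Section 2 fixes notation and section 3 proves the normal form. Sections 4 and 5 treat constraints with two and with more variables. Section 6 deals with bounded precision, and section 7 concludes.

## 2 Templates and Systems of Rational Equations

We identify the program variables $x_1,\dots,x_n$ with the unit vectors, so that linear forms are vectors in $\mathbb R^n$. A *template* is a matrix $T\in\mathbb Q^{m\times n}$ with rows $t_1,\dots,t_m$. A vector $c\in\mathbb R^m$ is *feasible* iff $Tx\le c$ for some $x$. For a non-negative combination $b$ of rows and feasible $c$, let

$$LP_{T,b}(c)=\max\{b\cdot x\mid Tx\le c\}=\min\{y\cdot c\mid y\ge 0,\ T^{\top}y=b\}.$$

By duality [18], this is a minimum of finitely many linear functions of $c$. The *closure* of $c$ is the vector with entries $LP_{T,t_j}(c)$. In the terms of [5], it is the best abstract transformer of the identity assignment.

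A *system* consists of equations $\mathbf v=e$, one for each of its variables, with

$$e::=a\mid \mathbf c_j\mid \mathbf v\mid e+e\mid \beta\cdot e\mid e\wedge e\mid e\vee e .$$

Here $a\in\mathbb Q\cup\{\pm\infty\}$, $\beta\in\mathbb Q^{>0}$, $\wedge$ is minimum and $\vee$ is maximum. The $\mathbf c_j$ are *parameters*. Variables range over $\mathbb R\cup\{\pm\infty\}$, with $-\infty+\infty=-\infty$. The *size* of a system is its number of operator occurrences.

For parameter values $c\in\mathbb R^m$, let $\mu_c$ be the least solution. By the Knaster–Tarski theorem it is also the least *post-solution*, i.e., the least assignment satisfying all inequalities $\mathbf v\ge e$. It is monotone in $c$. A system *implements* $LP_{T,b}$ iff it has a variable $\mathbf{out}$ with $\mu_c(\mathbf{out})=LP_{T,b}(c)$ for all feasible $c\in\mathbb R^m$. It *implements closure* iff it implements $LP_{T,t_j}$ for all $j$. We demand nothing for infeasible or infinite bounds.

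A *language* $S$ is a finite non-empty set of tuples of non-zero rationals that is closed under negation. The template $T_S(n)$ has the rows $a_1x_{i_1}+\dots+a_rx_{i_r}$ for all $(a_1,\dots,a_r)\in S$ and pairwise distinct $i_1,\dots,i_r\le n$. We write $\kappa_S(n)$ for the least size of a system implementing its closure.

We call $S$ *binary* iff its tuples have at most two entries. Its *rank* is then the rank of the multiplicative group generated by the numbers $|a_1/a_2|$ with $(a_1,a_2)\in S$.

*Example 1.* The octagon language consists of $(\pm1)$ and $(\pm1,\pm1)$ and has rank 0. All pairs over $\pm\{1,2,4,8\}$ form a language of rank 1. All pairs over $\pm\{1,\dots,10\}$ form a language of rank 4. □

## 3 From Equations to Propagation Rules

A *rule* is a pair $(\lambda,\lambda')$ of linear forms. It permits adding bounds for $\lambda$ and $\lambda'$ to obtain a bound for $\lambda+\lambda'$. Scaling a bound is free.

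Let $R$ be a finite set of rules. A function $h:\mathbb R^n\to\mathbb R$ is *$R$-stable* iff it is positively homogeneous and $h(\lambda+\lambda')\le h(\lambda)+h(\lambda')$ for all $(\lambda,\lambda')\in R$. We call $R$ *complete* for $(T,b)$ iff

$$h(b)\le LP_{T,b}(c)$$

for all feasible $c$ and all $R$-stable $h$ with $h(t_j)\le c_j$ for all $j$. Bounds propagated from $c$ never drop below such an $h$. Completeness is therefore necessary for propagation to converge to the optimal bound.

*Example 2.* The Floyd–Warshall algorithm uses the rules $(x_i-x_k,\ x_k-x_j)$. □

**Theorem 1.** *If a system with $s$ additions implements $LP_{T,b}$, then some set of at most $s$ rules is complete for $(T,b)$.*

*Proof.* By introducing variables, we may assume that each right-hand side is a constant, a parameter, or one operator applied to variables. This does not change $s$.

*Step 1: cells.* After distinguishing finite from infinite values, the map $c\mapsto\mu_c$ is first-order definable in linear real arithmetic. By quantifier elimination, there is a finite set $\mathcal H$ of hyperplanes in $\mathbb R^m$ with the following property. On each open cell of their arrangement, each function $c\mapsto\mu_c(\mathbf v)$ is affine, constantly $\infty$, or constantly $-\infty$. After enlarging $\mathcal H$, any two of these affine functions agree either everywhere or nowhere on the cell.

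*Step 2: forms.* Let $\Lambda=\{Tp\mid p\in\mathbb R^n\}$. Choose a point of $\Lambda$ that lies only on those hyperplanes of $\mathcal H$ which contain $\Lambda$. Let $O$ be an open ball around it that meets no other hyperplane of $\mathcal H$.

Let $Z$ be the set of strictly positive $z\in\mathbb R^m$ that lie on no hyperplane of $\mathcal H$ containing $\Lambda$. This set is dense in the positive orthant. For $z\in Z$, all points $Tp+\tau z\in O$ with $\tau>0$ lie in one cell $C_z$, and they are feasible. If $\mathbf v$ is finite on $C_z$, write

$$\mu_c(\mathbf v)=y_z(\mathbf v)\cdot c+a_z(\mathbf v)\qquad(c\in C_z).$$

Monotonicity gives $y_z(\mathbf v)\ge0$.

For $Tp\in O$, consider $\inf_{\tau>0}\mu_{Tp+\tau z}(\mathbf v)$. It does not depend on $z\in Z$, because every positive vector dominates a positive multiple of every other one. It equals $y_z(\mathbf v)\cdot Tp+a_z(\mathbf v)$ if $\mathbf v$ is finite on $C_z$, and it is infinite otherwise. Hence the set $V$ of variables that are finite on $C_z$ does not depend on $z$. Since $p$ ranges over an open set, neither does the form

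$$\lambda(\mathbf v):=T^{\top}y_z(\mathbf v)\qquad(\mathbf v\in V).$$

For each equation $\mathbf v=\mathbf v'+\mathbf v''$ with $\mathbf v\in V$, both arguments are in $V$. We put the rule $(\lambda(\mathbf v'),\lambda(\mathbf v''))$ into $R$.

*Step 3: leastness.* Let $c$ be feasible and let $h$ be $R$-stable with $h(t_j)\le c_j$ for all $j$. Fix $z\in Z$ and $c^\circ\in C_z$. For $\mathbf v\in V$ define

$$d(\mathbf v)=\max\{0,\ h(\lambda(\mathbf v))-y_z(\mathbf v)\cdot c\}.$$

Then:

- $d(\mathbf v)=0$ if the right-hand side of $\mathbf v$ is a constant or a parameter;
- $d(\mathbf v)=\beta\, d(\mathbf v')$ for an equation $\mathbf v=\beta\cdot\mathbf v'$;
- $d(\mathbf v)\le d(\mathbf v')+d(\mathbf v'')$ for an equation $\mathbf v=\mathbf v'+\mathbf v''$;
- $d(\mathbf v)=d(\mathbf v')$ whenever $\mu_{c^\circ}(\mathbf v)=\mu_{c^\circ}(\mathbf v')$, by step 1.

Let $\nu$ equal $\mu_{c^\circ}-\varepsilon d$ on $V$ and $\mu_{c^\circ}$ elsewhere. We claim that $\nu$ is a post-solution for the parameters $c^\circ$ if $\varepsilon>0$ is small.

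Outside $V$ this follows from $\nu\le\mu_{c^\circ}$. For constants, parameters, scalings and sums, it follows from the first three items. At a minimum, an argument attaining it is lowered by the same amount as $\mathbf v$. At a maximum, every argument attaining it is lowered by the same amount as $\mathbf v$, and the other arguments remain smaller. This proves the claim.

As $\mu_{c^\circ}$ is the least post-solution, $d=0$. In particular,

$$h(\lambda(\mathbf{out}))\le y_z(\mathbf{out})\cdot c\qquad\text{for all }z\in Z.\tag{1}$$

*Step 4: the output.* We have $LP_{T,b}(Tp+\tau z)=b\cdot p+\tau\,LP_{T,b}(z)$. Comparing coefficients on $C_z$ gives $\lambda(\mathbf{out})=b$ and $y_z(\mathbf{out})\cdot z=LP_{T,b}(z)$. Write $c=Tx+z_0$ with $z_0\ge0$. For $z\in Z$ with $z\ge z_0$, inequality (1) yields

$$h(b)\le b\cdot x+y_z(\mathbf{out})\cdot z_0\le b\cdot x+LP_{T,b}(z).$$

As $z$ tends to $z_0$, the right-hand side tends to $LP_{T,b}(c)$. □

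### 3.1 Balanced Rules

For circuits, one finds a gate that splits an optimal solution evenly by walking down from the output. With recursion such a walk need not end, so we use a majority function instead.

**Lemma 1.** *Let $R$ be complete for $(T,b)$. Let $J$ be a set of rows whose cone $K$ contains $b$. Let $u:\mathbb R^n\to\mathbb R^k$, $k\ge5$, be linear and satisfy:*

1. *for $t\in J$, the vector $u(t)$ is non-negative with at most two non-zero entries;*
2. *$u(b)$ is a positive multiple of $(1,\dots,1)$.*

*Then $R$ contains a rule $(\lambda,\lambda')$ with $\lambda,\lambda'\in K$ such that no pair of values occurs as $(u(\lambda)_i,u(\lambda')_i)$ for more than half of the indices $i$.*

*Proof.* If $\lambda\in K$ and some value fills more than half of the entries of $u(\lambda)$, let $\alpha(\lambda)$ be this value. In all other cases let $\alpha(\lambda)=0$. Then $\alpha$ is non-negative and positively homogeneous, it vanishes on $J$, and $\alpha(b)>0$.

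Suppose the conclusion fails. Then $\alpha(\lambda+\lambda')=\alpha(\lambda)+\alpha(\lambda')$ for every rule with $\lambda,\lambda'\in K$. Put $h=\operatorname{dist}(\cdot,K)+\varepsilon\alpha$. The distance to a closed convex cone is positively homogeneous and subadditive. So $h$ respects every rule with $\lambda,\lambda'\in K$ and every rule with $\lambda+\lambda'\notin K$.

For each remaining rule, $h(\lambda+\lambda')=\varepsilon\alpha(\lambda+\lambda')$, while $\operatorname{dist}(\lambda,K)+\operatorname{dist}(\lambda',K)>0$. Thus $h$ is $R$-stable for small $\varepsilon>0$.

Let $c_j=h(t_j)$. This vector is non-negative, hence feasible, and it vanishes on $J$. Therefore $LP_{T,b}(c)\le0<h(b)$, contradicting completeness. □

## 4 Two Variables per Constraint

### 4.1 The Upper Bound

We first solve linear programs in the plane. Trying all pairs of inequalities would square their number and double the exponent we are aiming for. One recursive equation avoids this.

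**Lemma 2.** *Let $T$ have two columns and $p$ rows, one of which is a positive multiple of $b\ne0$. Then a system of size $O(p)$ implements $LP_{T,b}$.*

*Proof.* Choose linear coordinates $\xi=b\cdot x$ and $\eta$. Discard the inequalities that neither involve $\eta$ nor bound $\xi$ from above. After scaling, the others have the forms

$$\xi\le d^0_r,\qquad a_s\xi+\eta\le d_s,\qquad a'_t\xi-\eta\le d'_t .$$

Eliminate $\eta$. For feasible bounds, the optimum $\xi^*$ is the minimum of all $d^0_r$ and of all $(d_s+d'_t)/(a_s+a'_t)$ with $a_s+a'_t>0$.

Choose a rational $0<\varepsilon<1$ such that all $\varepsilon|a_s|$ and $\varepsilon|a'_t|$ are below $1/2$. Omitting terms with an empty inner minimum, put

$$F(\xi)=\bigwedge_r\big((1-\varepsilon)\xi+\varepsilon d^0_r\big)\ \wedge\ \bigwedge_s\Big((\tfrac12-\varepsilon a_s)\xi+\varepsilon d_s+\bigwedge_{t:\,a_s+a'_t>0}\big((\tfrac12-\varepsilon a'_t)\xi+\varepsilon d'_t\big)\Big).$$

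All multipliers are positive. The inner minima range over nested sets, so auxiliary variables compute all of them with $O(p)$ operators. For finite $\xi$, we have $F(\xi)\le\xi$ iff $\xi\ge\xi^*$.

Let $d_{\min}$ be the minimum of $0$ and all scaled bounds. For a sufficiently large constant $\beta$, we always have $\beta d_{\min}\le\xi^*$. The least post-solution of $\xi=F(\xi)\vee\beta d_{\min}$ is therefore $\xi^*$. □

Now let $S$ be binary of rank $\rho$, and let $T=T_S(n)$ with $n\ge2$. As in [8, 15], we use a graph on the nodes $\pm x_1,\dots,\pm x_n$, to which we add the zero form $0$. An arc $(\ell,\ell',\gamma)$ of *gain* $\gamma>0$ and *cost* $w$ stands for the inequality $\ell-\gamma\ell'\le w$. Each row gives two arcs:

| row inequality | arcs | costs |
|---|---|---|
| $a\ell+a'\ell'\le c_j$, with $a,a'>0$ | $(\ell,-\ell',a'/a)$ and $(\ell',-\ell,a/a')$ | $c_j/a$ and $c_j/a'$ |
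| $a\ell\le c_j$, with $a>0$ | $(\ell,0,1)$ and $(0,-\ell,1)$ | $c_j/a$ and $c_j/a$ |

We call the two arcs of a row *mirror images*. A walk from $\ell$ to $\ell'$ with gains $\gamma_i$ and costs $w_i$ has gain $\Gamma=\prod_i\gamma_i$ and cost $\sum_i\gamma_1\cdots\gamma_{i-1}w_i$. This cost is an upper bound for $\ell-\Gamma\ell'$.

Let $D_k(\ell,\ell',\Gamma)$ be the least cost of such a walk with at most $k$ arcs. Here and below, we omit variables and terms for which no walk exists, a condition that depends on $T$ only. We have $D_0(\ell,\ell,1)=0$ and

$$D_k(\ell,\ell',\Gamma)=D_{k-1}(\ell,\ell',\Gamma)\ \wedge\bigwedge_{(\ell,\ell'',\gamma)\text{ of cost }w}\big(w+\gamma\cdot D_{k-1}(\ell'',\ell',\Gamma/\gamma)\big).$$

Put $D=D_{2n+1}$ and

$$U_0(\ell)=\bigwedge_{\Gamma<1}\frac{D(\ell,\ell,\Gamma)}{1-\Gamma},\qquad U(\ell)=\bigwedge_{\ell',\Gamma}\big(D(\ell,\ell',\Gamma)+\Gamma\cdot U_0(\ell')\big).$$

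Both $U_0(\ell)$ and $U(\ell)$ are upper bounds for $\ell$.

The gains lie in a group isomorphic to $\mathbb Z^\rho$. Walks with at most $2n+1$ arcs therefore have only $O(n^\rho)$ different gains. Each node has $O(n)$ outgoing arcs. So these equations, which are not recursive, have size $O(n^{\rho+4})$.

**Lemma 3.** *Let $b$ be a row whose variables are among $x_i,x_j$, and let $c$ be feasible. Then $LP_{T,b}(c)$ is the maximum of $b$ subject to*

$$\ell-\Gamma\ell'\le D(\ell,\ell',\Gamma),\qquad \ell\le U(\ell)\qquad(\ell,\ell'\in\{0,\pm x_i,\pm x_j\}).\tag{2}$$

*Proof.* The inequalities (2) follow from $Tx\le c$, so the maximum is at least $LP_{T,b}(c)$.

For the converse we use the decomposition theorem for generalized flows [6]. In such a flow, an arc with value $f\ge0$ takes $f$ from its tail and delivers $\gamma f$ to its head. A node is a *source* (a *sink*) iff its net outflow is positive (negative). The theorem states that every flow is a sum of non-negative flows of the following kinds, each with net outflow zero except at the named source or sink:

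1. a flow on a simple path from a source to a sink;
2. a flow on a simple cycle of gain below 1 and a simple path from a source to it;
3. a flow on a simple cycle of gain above 1 and a simple path from it to a sink;
4. a flow with net outflow zero everywhere.

Take an optimal dual solution $y$. It expresses $b$ as a non-negative combination of rows. Represent half of each row's contribution by each of its two arcs. This gives a flow of total cost $y\cdot c$ whose net outflow at every node $\ell\neq0$ is $b\cdot\ell/2$. So all sources and sinks are among $0,\pm x_i,\pm x_j$.

For each summand of the decomposition, add up the inequalities of its arcs, weighted by its flow.

- Kind 1 gives a multiple of an inequality $\ell-\Gamma\ell'\le w$ with $w\ge D(\ell,\ell',\Gamma)$.
- Kind 2 gives a multiple of an inequality $\ell\le w$ with $w\ge U(\ell)$.
- Kind 3 turns into kind 2 when its arcs are mirrored, with the negated sink as starting node.
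- Kind 4 gives $0\le w$, which is true because $c$ is feasible.

Hence (2) implies $b\cdot x\le y\cdot c$. □

For each of the $O(n^2)$ rows, (2) consists of $O(n^\rho)$ inequalities in two variables with fixed coefficients. One of their left-hand sides is a positive multiple of the row itself. Applying lemma 2 to each row, we obtain:

**Theorem 2.** *For a fixed binary language $S$ of rank $\rho$, we have $\kappa_S(n)=O(n^{\rho+4})$.* □

### 4.2 The Lower Bound

The construction above keeps one bound for every possible gain. We now show that about this many rules are unavoidable.

Let $g_1,\dots,g_\rho$, $\rho\ge1$, be rationals whose absolute values are multiplicatively independent, with $|g_1|>1$. We say that $T$ *has these gains* iff, for all $i$ and all distinct program variables $x,x'$, both $g_ix-x'$ and its negation are positive multiples of rows. The same then holds with $g_i^{-1}$ in place of $g_i$. For an integer $q\ge1$ define

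$$Q=2q+1,\quad M=\lceil32\rho\ln Q\rceil,\quad N=8M,\quad B=4q\rho,\quad k=NB,\quad H=\lceil1/\log_2|g_1|\rceil .$$

**Lemma 4.** *Assume that $T$ has the gains $g_1,\dots,g_\rho$, that $n\ge k+2$, and that $Q\ge2HM$. Then $T$ has a row $b$ such that every complete set $R$ of rules for $(T,b)$ satisfies*

$$|R|\ge\frac{(Q/N)^\rho}{2N^2}.$$

*Proof.* Rename $k+2$ program variables as $x_0,\dots,x_{k+1}$. Let $b$ be a row that is a positive multiple of $x_0-x_{k+1}/g_1$.

*A random path.* Cut the positions $1,\dots,k$ into $N$ consecutive blocks of length $B$. Independently for each block $A$, choose $e_A\in\{-q,\dots,q\}^\rho$ uniformly. Fill the block with $2q+e_{A,i}$ copies of $g_i$ and $2q-e_{A,i}$ copies of $g_i^{-1}$, for $i=1,\dots,\rho$, in uniformly random order. This defines $\sigma_1,\dots,\sigma_k$. Put $\sigma_{k+1}=g_1$ and $\gamma_j=\sigma_1\cdots\sigma_j$, with $\gamma_0=1$.

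The product over block $A$ is $P(e_A)$, where $P(e)=\prod_ig_i^{2e_i}$. The map $P$ is injective.

Let $E$ be the event $\sum_Ae_A=0$. The sums over the first and the last $N/2$ blocks are independent and have the same symmetric distribution, supported on at most $(NQ)^\rho$ points. By the Cauchy–Schwarz inequality,

$$\Pr[E]\ge(NQ)^{-\rho}.\tag{3}$$

*Covering.* For a form $\lambda$ with coefficient $\lambda_j$ at $x_j$, define

$$u(\lambda)_i=\sum_{j<i}\lambda_j\gamma_j\quad(1\le i\le k),\qquad\Phi(\lambda)=\sum_{j=0}^{k+1}\lambda_j\gamma_j .$$

The forms $\tau_i=x_{i-1}/\gamma_{i-1}-x_i/\gamma_i$, $1\le i\le k+1$, are positive multiples of rows. Let $J$ consist of these rows. Then $\Phi(\tau_i)=0$ for all $i$, the vector $u(\tau_i)$ is the $i$-th unit vector for $i\le k$, and $u(\tau_{k+1})=0$. If $E$ holds, then $\sum_i\tau_i=x_0-x_{k+1}/g_1$, so lemma 1 applies.

Say that $\lambda$ *covers* $\sigma$ iff $\Phi(\lambda)=0$ and no value fills more than $3/4$ of the entries of $u(\lambda)$. One of the two forms of the rule from lemma 1 covers $\sigma$. Otherwise, some pair of values would occur at more than half of the indices. By (3), it thus suffices to prove, for every fixed $\lambda$,

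$$\Pr[E\text{ and }\lambda\text{ covers }\sigma]\le N^2Q^{-2\rho}.\tag{4}$$

An index $j$ is *interior* to a block iff both $j$ and $j+1$ belong to it. A block $A$ is *quiet* iff $\lambda_j=0$ for all its interior indices. In that case $u(\lambda)$ has a constant value $u_A$ on $A$.

*Case 1: more than $3N/4$ blocks are quiet.* If $\lambda$ covers $\sigma$, there are quiet blocks $A$ before $A'$ with $u_A\ne u_{A'}$. Fix such a pair of blocks and condition on the contents of all other blocks. Then $E$ determines $e_A+e_{A'}$.

Since both blocks are quiet, we have, under $E$,

$$u_{A'}-u_A=P(e_A)\,\Delta,\qquad\Phi(\lambda)=\Phi_0+P(e_A)\,\Delta,$$

where $\Delta$ and $\Phi_0$ depend only on the other blocks. Indeed, the terms $\lambda_j\gamma_j$ between the two blocks are proportional to $P(e_A)$. The earlier terms are fixed, and the later ones depend on the two blocks only through $e_A+e_{A'}$.

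If $u_A\ne u_{A'}$, then $\Delta\ne0$, and $\Phi(\lambda)=0$ determines $e_A$. So at most one of the $Q^{2\rho}$ equally likely pairs $(e_A,e_{A'})$ qualifies. Summing over the pairs of blocks gives (4).

*Case 2: at least $2M$ blocks are not quiet.* We use an anti-concentration argument in the style of Littlewood, Offord and Erdős [4], and we ignore $E$.

Choose non-quiet blocks $C_1,\dots,C_M$, in this order, such that no two are adjacent and none is the first block. Choose an interior index $j_r$ of $C_r$ with $\lambda_{j_r}\ne0$. Exchanging $\sigma_{j_r}$ and $\sigma_{j_r+1}$ changes no $\gamma_j$ other than $\gamma_{j_r}$. It changes $\Phi(\lambda)$ by $\pm\delta_r$, where

$$\delta_r=\big|\lambda_{j_r}\,\gamma_{j_r-1}\,(\sigma_{j_r}-\sigma_{j_r+1})\big| .$$

This change does not depend on which of the other $M-1$ exchanges are made.

Call $r$ *fresh* iff $\delta_r>0$ and $\delta_r\notin(\delta_s/2,\,2\delta_s)$ for all $s<r$. Let $F$ be the number of fresh indices. Among the fresh $\delta_r$, each exceeds the sum of the smaller ones, so their subset sums are distinct.

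Perform each of the $M$ exchanges independently with probability $1/2$. This preserves the distribution of $\sigma$. Given the original $\sigma$ and the choices at non-fresh indices, at most one of the $2^F$ remaining choices gives $\Phi(\lambda)=0$. Hence

$$\Pr[\Phi(\lambda)=0]\le\mathbb E[2^{-F}].$$

To estimate $F$, condition on all blocks up to $C_{r-1}$ (on nothing if $r=1$). This fixes $\delta_s$ for $s<r$. No value fills more than $3/4$ of a block, so $\sigma_{j_r}\ne\sigma_{j_r+1}$ has probability at least $1/4$.

Assume this happens, and let $A$ be the block just before $C_r$. Condition further on all blocks other than $A$ and on $e_{A,2},\dots,e_{A,\rho}$. Now $\delta_r$ is a positive constant times $|g_1|^{2e_{A,1}}$, and $e_{A,1}$ is uniform on $Q$ values. At most $H$ of these put $\delta_r$ into a given interval $(\delta_s/2,2\delta_s)$. So $r$ fails to be fresh with probability at most $HM/Q\le1/2$.

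Thus $r$ is fresh with probability at least $1/8$, whatever the blocks up to $C_{r-1}$ contain. It follows that

$$\mathbb E[2^{-F}]\le(15/16)^M\le \exp(-M/16)\le Q^{-2\rho},$$

which gives (4). □

Let $S$ be a fixed binary language of rank $\rho\ge1$. Among the ratios $-a_1/a_2$ with $(a_1,a_2)\in S$ and their inverses, we find $g_1,\dots,g_\rho$ as required. Since $S$ is closed under negation, $T_S(n)$ has these gains.

Choose $q$ maximal with $k+2\le n$. Then $N=\Theta(\log n)$ and $Q=\Theta(n/\log n)$, so $Q\ge2HM$ for large $n$. Lemma 4 and theorem 1 yield:

**Theorem 3.** *For a fixed binary language $S$ of rank $\rho\ge1$, we have $\kappa_S(n)=\Omega\big(n^\rho/(\log n)^{2\rho+2}\big)$.* □

Lemma 4 also applies when the rank grows with $n$.

**Corollary 1.** *Let $T$ consist of the $O(n^4)$ non-zero forms $ax_i+a'x_j$ with integers $|a|,|a'|\le n$. Every system implementing its closure has size $2^{\Omega(n^{1/4})}$.*

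*Proof.* Take the first $\rho=\lfloor n^{1/4}\rfloor$ primes as gains, and let $q=\lceil\rho^{3/2}\rceil$. Then $H=1$, $N=O(\rho\log\rho)$ and $k=O(\rho^{7/2}\log\rho)$. For large $n$, the assumptions of lemma 4 hold and $Q/N\ge2$. Now apply theorem 1. □

## 5 Three or More Variables per Constraint

A constraint with three variables can define one variable as a combination of two others. Chains of such definitions hide a long sum behind a single row.

**Lemma 5.** *Assume that $S$ contains a tuple $(a_1,\dots,a_r)$ with $r\ge3$, and let $k=\lfloor(n-r)/8\rfloor\ge3$. Then $T_S(n)$ has a row $b$ such that every complete set of rules for $(T_S(n),b)$ has at least $\binom{k}{\lfloor k/2\rfloor}$ elements.*

*Proof.* Reserve a *pool* of $r+1$ program variables. We write $[p,p',p'']$ for a row of the given tuple with $p,p',p''$ in its first three positions and pool variables elsewhere. A dot stands for a further pool variable.

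Take variables $x_1,\dots,x_k,x'_1,\dots,x'_k$ outside the pool. With $\mathbf 1_i$ denoting the unit vectors of $\mathbb R^{2k}$, put $u(x_i)=\mathbf 1_i/a_1$ and $u(x'_i)=\mathbf 1_{k+i}/a_2$. Let $u$ vanish on the pool.

To *add* two variables $p,p'$, take new variables $o_1,o_2,o_3$ and the three *defining rows*

$$[o_1,\cdot,p],\qquad[\cdot,o_2,p'],\qquad[o_1,o_2,o_3].$$

Extend $u$ so that it vanishes on these rows. Then $u(o_3)=u(p)+u(p')$.

With $2(k-1)$ additions we obtain variables $s,s'$ with $u(s)=\sum_iu(x_i)$ and $u(s')=\sum_iu(x'_i)$. At most $8k+r$ variables have been used, and we let $u$ vanish on the unused ones. Put $b=[s,s',\cdot]$. Then $u(b)=(1,\dots,1)$.

For a permutation $\pi$ of $\{1,\dots,k\}$, let $J_\pi$ consist of the following rows:

- the rows $[x_i,x'_{\pi(i)},\cdot]$, which $u$ maps to $\mathbf 1_i+\mathbf 1_{k+\pi(i)}$;
- all defining rows and their negations;
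- all rows of the given tuple that use pool variables only, and their negations.

We check that $b$ lies in the cone of $J_\pi$. The form $b-\sum_i[x_i,x'_{\pi(i)},\cdot]$ is in the kernel of $u$. Subtract multiples of the defining rows, in reverse order, to eliminate all new variables. The remainder is still in the kernel, so it involves pool variables only.

The pool rows span all differences of pool variables, as one sees by changing the variable in the first position of a row. If $\sum_i a_i\ne0$, they therefore span all forms on the pool. If $\sum_i a_i=0$, then all rows used, and hence the remainder, have coefficient sum zero. In both cases the remainder is in the span of the pool rows, which is contained in the cone of $J_\pi$.

So lemma 1 provides a rule $(\lambda,\lambda')$ for each $\pi$. Colour each index $i\le2k$ with $(u(\lambda)_i,u(\lambda')_i)$. This colouring depends on the rule only. Because $\lambda$ and $\lambda'$ lie in the cone of $J_\pi$, the indices $i$ and $k+\pi(i)$ have the same colour.

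Let $k_1,k_2,\dots$ be the sizes of the colour classes among the first $k$ indices. By lemma 1, each is at most $k/2$. The number of permutations served by one rule is thus at most

$$\prod_jk_j!\ \le\ \lfloor k/2\rfloor!\,\lceil k/2\rceil!\,.$$

The inequality holds because $(\lceil k/2\rceil,\lfloor k/2\rfloor)$ majorizes $(k_1,k_2,\dots)$ and the factorial is log-convex. All $k!$ permutations must be served. □

### 5.1 The Result

For a fixed language, $T_S(n)$ has polynomially many rows. Each dual program then has $2^{O(n\log n)}$ vertices, and the expansion of [5, lemma 9] gives a system of that size. Together with theorems 1–3 and lemma 5, this completes the classification.

**Theorem 4.** *Let $S$ be a fixed finite language of rational tuples that is closed under negation. Let $\kappa_S(n)$ be the least size of a system of rational equations whose least solution gives the closure over $T_S(n)$ for all finite feasible bounds.*

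1. *If $S$ is binary of rank $\rho$, then $n^{\rho-o(1)}\le\kappa_S(n)\le O(n^{\rho+4})$.*
2. *Otherwise, $2^{\Omega(n)}\le\kappa_S(n)\le2^{O(n\log n)}$.* □

In particular, there is no analogue of the Floyd–Warshall algorithm for the forms $\pm x\pm y\pm z$, and hence none for a template containing them, such as that of octahedra [3]. For the latter statement, note that lemmas 1 and 5 are unaffected by additional rows.

## 6 Bounded Precision

Theorem 1 examines arbitrarily small polyhedra. We now show that some such use of exactness is necessary. The first step removes subtraction by carrying a multiple of the input along. Related devices appear in Berkowitz's treatment of slice functions [1] and in work of Hrubeš [10].

**Lemma 6.** *Let $g:\mathbb R\to\mathbb R$ be computed in $s$ steps from its argument and rational constants, using $+$, $\wedge$, $\vee$ and multiplication with rationals of either sign. Then, for some rational $\varepsilon>0$, a non-recursive system of size $O(s+1)$ computes $z+\varepsilon g(z)$ from $z$.*

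*Proof.* For each intermediate result $f$ we compute both $\beta z+f$ and $\beta z-f$, for some $\beta>0$ depending on $f$. For $f=z$ these are $z+z$ and $0$. For a constant $a$ they are $z+a$ and $z+(-a)$. Negation exchanges the two, while sums and positive multiples act on both.

For a maximum, first make the two values of $\beta$ equal by adding a positive multiple of $z$. Then use

$$\beta z+(f\vee f')=(\beta z+f)\vee(\beta z+f'),\qquad \beta z-(f\vee f')=(\beta z-f)\wedge(\beta z-f').$$

Minima are symmetric. At the end, divide by $\beta$. □

A finite post-solution of an equation with the disjunct $z+\varepsilon g(z)$ must satisfy $g(z)\le0$. We use this to let a least fixpoint search through encoded candidates.

**Theorem 5.** *Let $T$ be a rational template whose set of rows is closed under negation, and let $L\ge1$. There is a system of size polynomial in $L$ and the bit size of $T$ with the following property. For all feasible integer vectors $c$ with $|c_j|\le2^L$, its least solution gives the closure of $c$, rounded up to multiples of $2^{-L}$.*

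*Proof.* Fix a row $b$. For a feasible integer vector $d$ with $|d_j|\le2^L$, put

$$v(d)=\lceil2^LLP_{T,b}(d)\rceil+2^{2L}.$$

This is monotone in $d$. It is non-negative because $-b$ is a row. With $W=2^{(L+2)m}$, the *code* of $d$ is

$$W\,v(d)+\sum_{j=1}^m(d_j+2^L)\,2^{(L+2)(j-1)}.$$

Codes have at most $\ell$ bits for some polynomially bounded $\ell$. Since linear programming takes polynomial time [18], a Boolean circuit of polynomial size recognizes them.

For real $z$, put $z_\ell=z$ and, for $i=\ell-1,\dots,0$,

$$\beta_i=0\vee\big(1\wedge(z_{i+1}-2^i+1)\big),\qquad z_i=z_{i+1}-2^i\beta_i .$$

The non-negative function $g(z)=|z_0|+\sum_i(\beta_i\wedge(1-\beta_i))$ vanishes exactly on the integers in $[0,2^\ell)$. On these, the $\beta_i$ are the bits of $z$.

Evaluate the circuit on the $\beta_i$, using $\wedge$, $\vee$ and $\beta\mapsto1-\beta$. Adding one minus its output to $g$ gives a non-negative function $g'$ that vanishes exactly on codes. There are also affine combinations $d_j(z)$ of the $\beta_i$ that recover $d$ from its code. By lemma 6, for suitable positive $\varepsilon,\varepsilon',\varepsilon_j$, the equations

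$$\mathbf z=0\vee\big(\mathbf z+\varepsilon'g'(\mathbf z)\big)\vee\bigvee_j\big((\mathbf z-\varepsilon_jd_j(\mathbf z))+\varepsilon_j\mathbf c_j\big),$$

$$\mathbf o=0\vee\big((\mathbf z+1)/W-1\big)\vee\big(\mathbf o+\varepsilon g(\mathbf o)\big)$$

can be written as a system of polynomial size.

In a finite post-solution, $\mathbf z$ is the code of some $d\ge c$, and $\mathbf o$ is an integer. Since $(\mathbf z+1)/W-1\in(v(d)-1,\,v(d)]$, we get $\mathbf o\ge v(d)\ge v(c)$.

Conversely, the code of $c$ together with $v(c)$ is a post-solution. In the least solution, $\mathbf z$ and $\mathbf o$ are non-negative and at most these values, so they are finite. Hence $\mathbf o=v(c)$, and we output $2^{-L}\mathbf o-2^L$. Repeating this for every row proves the theorem. □

## 7 Conclusion

For every fixed finite language closed under negation, we determined whether exact closure of finite feasible bounds can be expressed by polynomially many rational equations. This is possible precisely for two variables per constraint, and the exponent then lies between the multiplicative rank $\rho$ of the coefficient ratios and $\rho+4$. For all other languages, the LP operator of Gawlitza and Seidl is exponentially more succinct than any exact system without it. At bounded precision, polynomial size suffices in all cases. The exact exponent for binary languages remains open, as do the logarithmic gap in theorem 4(2) and the classification of languages that are not closed under negation.
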